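\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\fold}{\operatorname{fold}}
\newcommand{\SVT}{\operatorname{SVT}}
\newcommand{\prox}{\operatorname{prox}}
\numberwithin{equation}{section}

\title{A Simple Convergence Proof for Parallel Active Subspace Decomposition
without Bounded Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel Active Subspace Decomposition (PASD) is a nonconvex method of Jiang and
Ng for tensor robust principal component analysis. Their convergence theorem
states that its iterates are Cauchy and asymptotically feasible. The original
argument rests on the boundedness of the Lagrange multipliers, which we show can
fail. We give a short and self-contained proof that needs no such bound. One
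energy inequality makes the steps square-summable. Since the steps are almost
orthogonal to the iterate, the Gram matrices of the unfoldings have summable
increments, and convergence follows. The proof covers all data, ranks, weights
and choices of singular vectors. As in the original analysis, the penalty grows
geometrically without a cap. An explicit cycle shows that the theorem cannot hold
in this generality with a cap.
\end{abstract}

\section{Introduction}

Multidimensional data often consist of a low-rank signal and a small number of
gross errors. Tensor robust principal component analysis (TRPCA) separates the
two by penalizing the trace norms of the unfoldings of the signal and the
$\ell_1$ norm of the errors~\cite{GQ}. To avoid large singular value
decompositions (SVDs), Jiang and Ng~\cite{JN} factor every unfolding and apply an
alternating direction method of multipliers (ADMM) to the resulting nonconvex
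problem. They call this method Parallel Active Subspace Decomposition (PASD).

Our subject is their convergence theorem, \cite[Theorem~4.1]{JN}. Its only proof
known to us is the original one, which bounds six families of sequences by means
of subgradient conditions and a descent estimate for the augmented Lagrangian.
The first step bounds the sum of the $N$ multipliers and concludes that each of
them is bounded. This does not follow, and the conclusion can be false.

In this paper, we prove the theorem by a more direct route, with the following
features.
\begin{itemize}
\item The proof consists of one telescoping inequality and two orthogonality
relations. It uses neither the augmented Lagrangian nor subdifferential calculus,
and it takes no lemma from~\cite{JN}.
\item It yields every assertion of the theorem, including the convergence of the
small factors. No boundedness, rank or nondegeneracy assumption is added.
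\item Three examples mark its scope. The multipliers can be unbounded, a capped
penalty can produce a cycle, and the separate suboptimality bound
\cite[Theorem~4.4]{JN} fails as stated.
\end{itemize}

One convention should be made explicit. The pseudocode in~\cite{JN} caps the
penalty at $10^{10}$, whereas the analysis there (Appendices~A and~B) uses
$\mu_{k+1}=\rho\mu_k\to\infty$. We prove the theorem in the latter setting. The
cap is discussed in Section~\ref{sec:cap}.

Section~2 fixes the notation and reviews earlier work, and Section~3 recalls the
algorithm. Section~4 states the theorem and two lemmas, which are proved in the
appendices. The examples are in Section~5, and Section~6 concludes.

\section{Notations and Preliminaries}

Calligraphic letters stand for real tensors of size $I_1\times\cdots\times I_N$.
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$
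for the entrywise norms, and $\|\cdot\|_*$ for the trace norm.

\subsection{Tensor Basics}

A mode-$n$ fiber of $\ten X$ is a vector obtained by varying the $n$th index
alone. These fibers are the columns of the unfolding $\ten X_{(n)}$, and
$\fold_n$ inverts the unfolding. The mode-$n$ product is given by
$(\ten X\times_n B)_{(n)}=B\ten X_{(n)}$. Products along different modes commute.
The symbol $\circ$ denotes the outer product of vectors.

\subsection{Sequences and Absolute Values}

For sequences of matrices or tensors, put $\Delta B^k=B^{k+1}-B^k$ and write
\[
B^k\simeq C^k\quad\text{if}\quad\sum_k\|B^k-C^k\|<\infty .
\]
Such a relation may be multiplied by a bounded sequence. By the Cauchy--Schwarz
inequality, a product of two square-summable sequences is $\simeq0$. If
$\Delta B^k\simeq0$, then $B^k$ converges.

For a real matrix $B$, let $|B|=(B^TB)^{1/2}$. We use one classical inequality,
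and include its standard proof.

\begin{lemma}[Araki and Yamagami~\cite{AY}]\label{lem:abs}
Matrices $B,C$ of the same size satisfy
$\bigl\||B|-|C|\bigr\|\le\sqrt2\,\|B-C\|$.
\end{lemma}

\begin{proof}
Let $P,P'$ be symmetric, with orthonormal eigenbases $(u_i),(v_j)$ and
eigenvalues $(p_i),(p'_j)$. Then $u_i^T(|P|-|P'|)v_j=(|p_i|-|p'_j|)u_i^Tv_j$ and
$u_i^T(P-P')v_j=(p_i-p'_j)u_i^Tv_j$, so $\bigl\||P|-|P'|\bigr\|\le\|P-P'\|$. Apply
this to $P=\left(\begin{smallmatrix}0&B^T\\B&0\end{smallmatrix}\right)$, whose
absolute value has the diagonal block $|B|$, and to the corresponding matrix for
$C$.
\end{proof}

\subsection{Related work}

The closest work is~\cite{JN}. Its argument follows Lin, Chen and Ma~\cite{LCM}
and Liu and Yan~\cite{LY}, who treat robust principal component analysis of
matrices. There the constraint has a single multiplier, which the shrinkage step
bounds directly. The splitting of Goldfarb and Qin~\cite{GQ}, on which PASD is
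built, has $N$ multipliers, and shrinkage controls only their sum. Convergence
proofs for other tensor iterations often use a {\L}ojasiewicz
inequality~\cite{Us,Xu}, which is not needed here.

Two of our ideas have precedents. Our energy is the usual Lyapunov function of
convex ADMM~\cite[Appendix~A]{Boyd}, rescaled and centered at the origin instead
of a saddle point. Gram matrices that drift only at second order appear in the
work of Du, Hu and Lee~\cite{DHL} on balancedness in gradient descent.

\section{The PASD Method}

\subsection{Parallel Active Subspace Decomposition}

Given a tensor $\ten T$, weights $\lambda_n\ge0$ and integers $1\le R_n\le I_n$,
the model of~\cite{JN} is
\begin{equation}\label{eq:model}
\min\ \sum_{n=1}^N\lambda_n\|V_n\|_*+\|\ten E\|_1\quad\text{s.t.}\quad
\ten T=\fold_n(U_nV_n)+\ten E,\quad n=1,\dots,N,
\end{equation}
where each $U_n\in\mathbb R^{I_n\times R_n}$ has orthonormal columns.

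\subsection{ADMM Algorithm}

Let $\mu_k=\mu_0\rho^k$ with $\mu_0>0$ and $\rho>1$. The values in~\cite{JN} are
$\mu_0=10^{-4}$ and $\rho=1.1$. Initially $V_n^0$, $\ten E^0$ and the multipliers
$\ten Y_n^0$ are zero, and $U_n^0$ consists of the first $R_n$ coordinate
vectors. With the abbreviations
\[
\ten X^k=\ten T-\ten E^k,\qquad \ten Z_n^k=\fold_n(U_n^kV_n^k),\qquad
\ten W_n^k=\ten Y_n^k/\mu_k,\qquad \ten G_n^k=\ten X^k+\ten W_n^k,
\]
one iteration reads
\begin{align}
U_n^{k+1}&=\widehat U\widehat V^T,\quad\text{where }
\ten G_{n,(n)}^k(V_n^k)^T=\widehat U\widehat\Sigma\widehat V^T
\text{ is an SVD with }\widehat\Sigma\in\mathbb R^{R_n\times R_n},\label{eq:U}\\
V_n^{k+1}&=\SVT_{\lambda_n/\mu_k}\bigl((U_n^{k+1})^T\ten G_{n,(n)}^k\bigr),
\label{eq:V}\\
\ten E^{k+1}&=\prox_{1/(N\mu_k)}\Bigl(\frac1N\sum_{n=1}^N
(\ten T-\ten Z_n^{k+1}+\ten W_n^k)\Bigr),\label{eq:E}\\
\ten Y_n^{k+1}&=\ten Y_n^k+\mu_k(\ten X^{k+1}-\ten Z_n^{k+1}).\label{eq:Y}
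\end{align}
Here $\prox_\tau$ applies $x\mapsto\operatorname{sgn}(x)\max(|x|-\tau,0)$ to the
entries, and $\SVT_\tau$ applies it to the singular values. Any SVD may be used
in~\eqref{eq:U}. The stopping test is
$\max_n\|\ten X^{k+1}-\ten Z_n^{k+1}\|_\infty<\varepsilon$. Limits refer to the
iteration continued indefinitely.

Each of the first three updates has one property that we need. First,
\eqref{eq:U} is a polar decomposition:
\begin{equation}\label{eq:polar}
\ten G_{n,(n)}^k(V_n^k)^T=U_n^{k+1}\,\bigl|\ten G_{n,(n)}^k(V_n^k)^T\bigr|.
\end{equation}
Next, the part $x-\prox_\tau(x)$ removed by shrinkage has the sign of $x$ and
modulus at most $\tau$. The part removed in~\eqref{eq:V} is
$Q_n^k=(U_n^{k+1})^T\ten G_{n,(n)}^k-V_n^{k+1}$, so
\begin{equation}\label{eq:Q}
\|Q_n^k\|\le\sqrt{R_n}\,\lambda_n/\mu_k,\qquad
\langle Q_n^k,V_n^{k+1}\rangle\ge0.
\end{equation}
By~\eqref{eq:Y}, the part removed in~\eqref{eq:E} is $\ten S^{k+1}/(N\mu_k)$,
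where $\ten S^{k+1}=\sum_n\ten Y_n^{k+1}$. Hence
\begin{equation}\label{eq:S}
\|\ten S^{k+1}\|_\infty\le1,\qquad\langle\ten S^{k+1},\ten E^{k+1}\rangle\ge0.
\end{equation}

\section{Theoretical Analysis}

We now state the convergence theorem of Jiang and Ng.

\begin{theorem}\label{thm}
Every sequence generated by \eqref{eq:U}--\eqref{eq:Y} has the following
properties for $n=1,\dots,N$.
\begin{description}
\item[(I)] $\{V_n^k\}$, $\{U_n^kV_n^k\}$ and $\{\ten E^k\}$ are Cauchy sequences.
\item[(II)] $\lim_{k\to\infty}\|\ten T-\fold_n(U_n^kV_n^k)-\ten E^k\|_\infty=0$.
\end{description}
In particular, for each $\varepsilon>0$ the stopping test is met after finitely
many iterations.
\end{theorem}

The proof uses one auxiliary sequence, $\ten A_n^k=\ten G_n^k-\ten Z_n^{k+1}$. By
the definition of $Q_n^k$ and by~\eqref{eq:Y},
\begin{equation}\label{eq:id}
(U_n^{k+1})^T\ten A_{n,(n)}^k=Q_n^k,\qquad
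\ten A_n^k=\rho\ten W_n^{k+1}-\Delta\ten X^k,\qquad
\ten X^{k+1}-\ten Z_n^{k+1}=\rho\ten W_n^{k+1}-\ten W_n^k.
\end{equation}
The first lemma controls the size of the steps and already gives (II).

\begin{lemma}\label{lem:energy}
The sequences $\ten X^k$, $\ten Z_n^k$ and $V_n^k$ are bounded. The sequences
$\ten W_n^k$, $\ten X^k-\ten Z_n^{k+1}$, $\ten A_n^k$, $\Delta\ten X^k$ and
$\ten X^k-\ten Z_n^k$ are square-summable.
\end{lemma}

The second lemma controls their direction. Call a sequence of tensors $\ten D^k$
\emph{almost orthogonal} if it is square-summable and
$\ten D_{(m)}^k(\ten X_{(m)}^k)^T\simeq0$ for every mode $m$.

\begin{lemma}\label{lem:orth}
For every $n$ we have $(\ten X_{(n)}^k)^T\ten A_{n,(n)}^k\simeq0$, and the
sequences $\Delta\ten X^k$, $\ten G_n^k-\ten Z_n^k$ and $\Delta\ten Z_n^k$ are
almost orthogonal.
\end{lemma}

It follows that certain polynomials in the iterates have summable increments.
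These polynomials converge, and their limits determine the limits of the
iterates. The lemmas are proved in Appendices~\ref{appA} and~\ref{appB}, and the
theorem in Appendix~\ref{appC}.

\section{Examples and Discussions}

This section is not used in the proof. In all three examples $\mu_0=10^{-4}$,
$\rho=1.1$, $I_n=2$, $R_n=1$, and $\ten T=t\,e_{j_1}\circ\cdots\circ e_{j_N}$ with
$t>0$. Each $U_n^k$ is a coordinate vector up to sign. All tensors are then
multiples of $e_{j_1}\circ\cdots\circ e_{j_N}$, and we denote their coefficients
by lowercase letters.

Mode $n$ is \emph{on} at step $k$ if $U_n^{k+1}=\pm e_{j_n}$, in which case
$z_n^{k+1}=\prox_{\lambda_n/\mu_k}(g_n^k)$. Otherwise it is \emph{off}, and
$z_n^{k+1}=0$. Update~\eqref{eq:U} always allows a mode to be on. It allows it to
be off whenever $z_n^k=0$, since the matrix to be decomposed is then zero.

\subsection{Unbounded Multipliers}

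Take $N=12$ and $\ten T=t\,e_1\circ\cdots\circ e_1\circ e_2$, and keep
$U_n^k=\pm e_1$. The first eleven modes are on and the last is off. Thus
$|a_n^k|\le\lambda_n/\mu_k$ for $n<N$, and $a_N^k=x^k+w_N^k$. From \eqref{eq:id}
and~\eqref{eq:S} we get $12\Delta x^k=-x^k-w_N^k+O(\rho^{-k})$ and
$\rho w_N^{k+1}=w_N^k+x^{k+1}$. So $\xi_k=(x^k,w_N^k)^T$ satisfies
\[
\xi_{k+1}=M\xi_k+O(\rho^{-k}),\qquad
M=\frac1{12}\begin{pmatrix}11&-1\\10&10\end{pmatrix},\qquad\xi_0=(t,0)^T,
\]
with an implied constant independent of $t$. The eigenvalues of $M$ are nonreal,
of modulus $r=\sqrt{5/6}>1/\rho$. Hence $M^{-k}\xi_k=\xi_0+O(1)$ uniformly in $k$
and $t$. For large $t$ this gives $\|\xi_k\|\ge c\,r^k$ with $c>0$. If
$\ten Y_N^k$ were bounded, then $w_N^k$ and $x^k=\rho w_N^k-w_N^{k-1}$ would be
$O(\rho^{-k})$, a contradiction. Therefore \cite[Lemma~4.2]{JN} fails for the
penalty sequence used in its proof.

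\subsection{A Capped Penalty}\label{sec:cap}

A cap has no effect on a run that stops before reaching it. Other runs can cycle.
Let $\mu_{k+1}=\min(\rho\mu_k,\bar\mu)$ with $\bar\mu=10^{10}$, let $k_0$ be the
first index with $\mu_{k_0}=\bar\mu$, and put
\[
s=\sum_{j<k_0}\mu_j/\bar\mu\ge1/\rho,\qquad h=\frac1{(8s+4)\bar\mu},\qquad
\tau=(4s-2)h>h.
\]
Take $N=2$, $\ten T=4h\,e_2\circ e_2$ and $\lambda_1=\lambda_2=\tau\bar\mu$. Keep
both modes off for $k<k_0$. Since $4hs\bar\mu<1/2$, the tensor $\ten E^k$ stays
zero, and we arrive at $x^{k_0}=4h$ and $w_n^{k_0}=\tau+2h$.

Now put $\omega_n=w_n-\tau$ and measure $x,z_n,\omega_n$ in units of $h$. As long
as the arguments of the shrinkages are positive, as they are below, the next
iterate is
\[
z_n^+=\begin{cases}\max(x+\omega_n,0)&\text{if on},\\0&\text{if off},\end{cases}
\qquad x^+=4-\tfrac12\max\Bigl(\sum_n(\omega_n-z_n^+),0\Bigr),\qquad
\omega_n^+=\omega_n+x^+-z_n^+.
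\]
The following run is admissible.
\[
\begin{array}{c|cccccc}
k-k_0&0&1&2&3&4&5\\\hline
(z_1,z_2)&(0,0)&(6,0)&(4,0)&(2,0)&(0,11)&(0,7)\\
x&4&4&3&1&4&4\\
(\omega_1,\omega_2)&(2,2)&(0,6)&(-1,9)&(-2,10)&(2,3)&(6,0)\\
\text{modes on at step }k&1&1&1&1,2&2&2
\end{array}
\]
Column~5 repeats column~1 with the modes exchanged, apart from the size of the
nonzero $z_n$, which does not affect the next step. The run therefore continues
with period eight. Assertion (I) fails. For $\varepsilon\le h$, assertion (II)
fails too, and the algorithm never stops. This example uses the freedom in the
SVD of a zero matrix. We make no claim about the capped iteration under a fixed
convention for that SVD.

\subsection{The Suboptimality Bound}

Suppose that the algorithm stops at iterate $k^*+1$ with objective value $f^*$,
and let $f^g$ be the minimum of~\eqref{eq:model}. The bound
\cite[Theorem~4.4]{JN} can be written as
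\[
f^*\le f^g+cN\mu_{k^*}\|\Delta\ten E^{k^*}\|_\infty
+\varepsilon\,I_1\cdots I_N\sum_n\lambda_n,
\]
where $c$ is at most $\|\ten T\|_1$ plus a constant that depends only on $\mu_0$,
$\rho$ and the dimensions.

Take $N=2$, $\lambda_1=\lambda_2=1/4$ and $\ten T=t\,e_2\circ e_2$, where
$t=1/(2\mu_0)-\rho\varepsilon$ and $\varepsilon$ is small. Keep $U_n^k=e_1$, so
that both modes are off. Then $y_n^{k+1}=\min(y_n^k+\mu_kt,1/2)$ and
$x^{k+1}=\Delta y_n^k/\mu_k$, which gives $(x^1,x^2,x^3)=(t,\varepsilon,0)$. Thus
$k^*=2$ and $f^*=t$, while the choice $\ten E=0$ shows that $f^g\le t/2$. The
bound would give $t\le t/2+O(\varepsilon)$, which is false as $\varepsilon\to0$.
Lin, Chen and Ma observed that fast penalty growth can lose optimality even in
the convex matrix problem~\cite[Theorem~3]{LCM}.

\section{Conclusions}

With a geometrically growing penalty, PASD converges to a feasible point although
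its multipliers may diverge. Two facts suffice to prove this: the steps are
square-summable, and they are almost orthogonal to the iterate. The argument
gives no rate of convergence, and the limit need not be a minimizer.

\appendix

\section{Proof of Lemma~\ref{lem:energy}}\label{appA}

When a mode $n$ is fixed, we use the following shorthand in all three appendices.
The letters $X,Z,W,G,A$ denote the mode-$n$ unfoldings of
$\ten X^k,\ten Z_n^k,\ten W_n^k,\ten G_n^k,\ten A_n^k$, and $U,V,Q$ stand for
$U_n^k,V_n^k,Q_n^k$. A subscript $+$ replaces $k$ by $k+1$. Thus $Z=UV$ and
$A=X+W-Z_+$.

\begin{proof}
By~\eqref{eq:id} we have $\rho W_+-X_+=W-Z_+$, and by~\eqref{eq:Q} we have
$\langle A,Z_+\rangle=\langle Q,V_+\rangle\ge0$. Therefore
\[
\|\rho W_+-X_+\|^2+\|X-Z_+\|^2=\|W\|^2+\|X\|^2-2\langle A,Z_+\rangle
\le\|W\|^2+\|X\|^2.
\]
Expand the first square and sum over $n$. By~\eqref{eq:S}, the cross terms
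satisfy
\[
\sum_n\langle\rho\ten W_n^{k+1},\ten X^{k+1}\rangle
=\langle\ten S^{k+1},\ten T-\ten E^{k+1}\rangle/\mu_k\le\|\ten T\|_1/\mu_k.
\]
With $\Phi_k=\sum_n(\|\ten X^k\|^2+\|\ten W_n^k\|^2)$, we obtain
\[
\Phi_{k+1}+\sum_n\Bigl((\rho^2-1)\|\ten W_n^{k+1}\|^2
+\|\ten X^k-\ten Z_n^{k+1}\|^2\Bigr)\le\Phi_k+2\|\ten T\|_1/\mu_k.
\]
Now sum over $k$. Since $\rho>1$ and $\sum_k1/\mu_k<\infty$, the sequence
$\ten X^k$ is bounded, and $\ten W_n^k$ and $\ten X^k-\ten Z_n^{k+1}$ are
square-summable. So is their sum $\ten A_n^k$, and by~\eqref{eq:id} so are
$\Delta\ten X^k$ and $\ten X^k-\ten Z_n^k$. In particular
$\|V_n^k\|=\|\ten Z_n^k\|$ is bounded.
\end{proof}

\section{Proof of Lemma~\ref{lem:orth}}\label{appB}

\begin{proof}
Fix $n$. We have $U_+^TA=Q\simeq0$ by \eqref{eq:id} and~\eqref{eq:Q}. By
\eqref{eq:polar}, the columns of $AV^T=GV^T-U_+V_+V^T$ lie in the range of $U_+$,
so $AV^T=U_+QV^T$. This gives the two orthogonality relations
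\[
Z_+^TA=V_+^TQ\simeq0,\qquad AZ^T=U_+QZ^T\simeq0.
\]
Since $A$, $X-Z_+$ and $X-Z$ are square-summable, it follows that
\[
X^TA\simeq0,\qquad AX^T\simeq0.
\]
The first of these is the first claim. For $m\ne n$, compute an entry of
$\ten A_{n,(m)}^k(\ten X_{(m)}^k)^T$ by summing over the $n$th index first. The
result is a fixed sum of inner products of mode-$n$ fibers, that is, of entries
of $X^TA$, and so it is summable. Hence $\ten A_n^k$ is almost orthogonal.

The almost orthogonal sequences form a vector space that contains all summable
sequences. Because $\Delta\ten X^k$ is square-summable, $\ten D^k$ belongs to this
space if and only if $\ten D^{k+1}$ does. The identities below follow
from~\eqref{eq:id} and the definitions. Read in order, they place each left-hand
side in the space:
\begin{align}
N\Delta\ten X^k&=\ten S^{k+1}/\mu_k-\textstyle\sum_n\ten A_n^k
\simeq-\sum_n\ten A_n^k,\label{eq:dX}\\
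\rho\ten W_n^{k+1}&=\ten A_n^k+\Delta\ten X^k,\notag\\
\ten G_n^{k+1}-\ten Z_n^{k+1}&=(1+\rho)\ten W_n^{k+1}-\ten W_n^k,\notag\\
\Delta\ten Z_n^k&=(\ten G_n^k-\ten Z_n^k)-\ten A_n^k.\notag
\end{align}
This proves the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{appC}

\begin{proof}
By Lemma~\ref{lem:energy}, $\ten X^k-\ten Z_n^k\to0$, which is (II). For (I), it
therefore suffices to show that $\ten X^k=\ten T-\ten E^k$ and $V_n^k$ converge.

\medskip\noindent\emph{Convergence of $\ten X^k$.}
Let $\Gamma_m^k=\ten X_{(m)}^k(\ten X_{(m)}^k)^T$. Since $\Delta\ten X^k$ is almost
orthogonal,
\[
\Delta\Gamma_m^k=\Delta\ten X_{(m)}^k(\ten X_{(m)}^k)^T
+\ten X_{(m)}^k(\Delta\ten X_{(m)}^k)^T
+\Delta\ten X_{(m)}^k(\Delta\ten X_{(m)}^k)^T\simeq0.
\]
So $\Gamma_m^k$ has a limit $\Gamma_m$. Define self-adjoint operators on tensors
by
\[
L^k\ten D=\ten D\times_1\Gamma_1^k\times_2\cdots\times_N\Gamma_N^k.
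\]
Each factor is bounded and has summable increments, so $\Delta L^k\simeq0$. By
Lemma~\ref{lem:orth},
$\Gamma_n^k\ten A_{n,(n)}^k=\ten X_{(n)}^k(\ten X_{(n)}^k)^T\ten A_{n,(n)}^k\simeq0$.
Applying the $n$th factor first, we get $L^k\ten A_n^k\simeq0$ for every $n$. Then
\eqref{eq:dX} gives
\[
\Delta(L^k\ten X^k)=L^k\Delta\ten X^k+(\Delta L^k)\ten X^{k+1}\simeq0,
\]
and $L^k\ten X^k$ converges.

Choose an orthonormal eigenbasis of each $\Gamma_m$. The outer products
$\ten B=b_1\circ\cdots\circ b_N$ of these eigenvectors form a basis of the tensor
space. Fix one of them, with $\Gamma_mb_m=\gamma_mb_m$. If some $\gamma_m$ is zero,
then
\[
\langle\ten X^k,\ten B\rangle^2\le\|(\ten X_{(m)}^k)^Tb_m\|^2
=b_m^T\Gamma_m^kb_m\to0.
\]
Otherwise $\langle\ten X^k,\ten B\rangle$ converges because
\[
\langle L^k\ten X^k,\ten B\rangle=\langle\ten X^k,L^k\ten B\rangle
=\gamma_1\cdots\gamma_N\langle\ten X^k,\ten B\rangle+o(1).
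\]
Thus $\ten X^k$ converges, and every $\ten Z_n^k$ has the same limit.

\medskip\noindent\emph{Convergence of $V_n^k$.}
Fix $n$. Both $G-Z$ and $\Delta Z$ are unfoldings of almost orthogonal sequences,
and $Z$ and $Z_+$ differ from $X$ by square-summable sequences. Hence
\[
(G-Z)V^T=(G-Z)Z^TU\simeq0,\qquad(\Delta Z)V_+^T=(\Delta Z)Z_+^TU_+\simeq0.
\]
By \eqref{eq:Q}, \eqref{eq:polar} and Lemma~\ref{lem:abs}, the first relation
yields
\[
V_+V^T\simeq U_+^TGV^T=|GV^T|\simeq|ZV^T|=|UVV^T|=VV^T,
\]
that is, $(\Delta V)V^T\simeq0$. Together with the second relation, this gives
\[
\Delta(VZ^T)=(\Delta V)V^TU^T+V_+(\Delta Z)^T\simeq0.
\]
So $VZ^T$ converges. Let $Z_\infty$ be the limit of $Z$. As $V$ is bounded,
$VZ_\infty^T$ converges too, so $Vb$ converges for every $b$ in the range of
$Z_\infty^T$. For $b$ in its orthogonal complement $\ker Z_\infty$, we have
$\|Vb\|=\|Zb\|\to0$. Hence $V$ converges, and (I) is proved.
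\end{proof}

\end{document}
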